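# The Projection Complexity of Compressive Sensing: Limits of Generalized Alternating Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized alternating projection (GAP) uses its data only through the projection onto $\{w:Aw=y\}$. We bound the worst-case performance of every randomized algorithm with this property. The matrix $A$ is $M\times N$ with $M\le N/2$. It has restricted isometry constant at most $\delta\le 1/4$ at order $s\ge 2K$, and $I\preceq AA^\top\preceq\kappa I$, where $N/M\lesssim\kappa\lesssim\delta^2N/(s\log(eN/s))$. Signals lie in the unit ball.

Without noise, recovering a $K$-sparse signal to accuracy $\eta\le1/4$ takes $\Theta(\min\{K,\sqrt\kappa\log(1/\eta)\})$ projections. If a small fixed $\ell_1$ tail is allowed, accuracy $1/4$ takes $\min\{M,\sqrt\kappa,(K\kappa)^{1/3}\}$ projections up to logarithmic factors. This can be $N^{1/3-o(1)}$ even for $K=1$. Small measurement noise is amplified by $\Theta(\sqrt\kappa)$, however many projections are allowed. On the same matrices, when $s\ge11K$, adaptively iterative thresholding (AIT) has a convergence rate and a noise amplification that are absolute constants.

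## I. Introduction

The task in compressive sensing is to recover a signal $x\in\mathbb R^N$ from

$$y=Ax+\epsilon, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ has far fewer rows than columns, $\epsilon$ is noise, and $x$ is exactly or nearly $K$-sparse. Guarantees are usually stated through the restricted isometry property (RIP) [5]. Its constant $\delta_s$ is the least number such that

$$(1-\delta_s)\|v\|^2\le\|Av\|^2\le(1+\delta_s)\|v\|^2\quad\text{for all } s\text{-sparse } v. \tag{2}$$

Unmarked norms are Euclidean or spectral.

GAP [2] alternates thresholding with a projection onto the solutions of $Aw=y$. AIT [3] takes a gradient step instead of projecting. Let $e^{\max}$ and $e^{\min}$ be the extreme eigenvalues of $AA^\top$, and let $m^*\ge K$ be the number of retained coefficients. Yuan, Jiang and Wilford [1] give a linear rate for GAP when $\delta_{m^*+K}<1-\frac{2m^*+3}{2m^*+4}e^{\max}$. Comparing upper bounds, they conclude that GAP is faster than AIT.

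Taking a trace, and splitting the columns into groups of size $s$, shows that

$$(1-\delta_s)N/M\le e^{\max}\le(1+\delta_s)\lceil N/s\rceil. \tag{3}$$

The hypothesis of [1] therefore forces $M/N>\frac{2m^*+3}{2m^*+4}$. It is natural to ask how much of [1] survives when $M\ll N$, perhaps with better step-sizes, momentum or another denoiser.

This paper answers the question for all such modifications at once. Section II defines the class of algorithms, and Section III analyzes a random linear system that can be hidden inside an RIP matrix. Section IV proves the lower bounds, with upper bounds that match up to constants, or up to logarithms for nearly sparse signals. Section V treats AIT and earlier work. Section VI shows that, in the worst case over RIP matrices, the comparison of [1] is reversed by a polynomial factor.

## II. Projection Algorithms

### A. Review of GAP

Let $P=A^\top(AA^\top)^{-1}A$. The projection onto $\{w:Aw=y\}$ is

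$$\Pi(v)=v+A^\top(AA^\top)^{-1}(y-Av). \tag{4}$$

The iteration in [1] reads

$$w_{t+1}=\theta_t+\alpha\,(\Pi(\theta_t)-\theta_t),\qquad \theta_{t+1}=\mathcal S(w_{t+1}), \tag{5}$$

where $\mathcal S$ soft-thresholds a vector at its $(m^*+1)$-th largest magnitude. AIT replaces the first step by $w_{t+1}=\theta_t+\alpha A^\top(y-A\theta_t)$.

### B. The Oracle Model

The letters $c,C$ denote positive absolute constants, which we do not optimize. Throughout, $C_0$ is a sufficiently large absolute constant and

$$0<\delta\le\frac14,\qquad 2K\le s\le M\le \frac N2,\qquad \frac{C_0N}{M}\le\kappa\le\frac{\delta^2N}{C_0\,s\log(eN/s)}. \tag{6}$$

The range of $\kappa$ is nonempty as soon as $M\ge C_0^2\delta^{-2}s\log(eN/s)$, the usual number of measurements. It covers the range (3), apart from a constant factor at the bottom and a factor $O(\delta^{-2}\log(eN/s))$ at the top.

**Definition 1.** The class $\mathcal A$ consists of the $M\times N$ matrices with $\delta_s\le\delta$ and $1\le e^{\min}\le e^{\max}\le\kappa$. Let $\sigma_K(x)$ be the $\ell_1$ distance from $x$ to the $K$-sparse vectors, and put

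$$\mathcal X_\tau=\{x:\ \|x\|\le1,\ \sigma_K(x)\le\tau\sqrt K\}.$$

**Definition 2.** A *projection algorithm* knows all the parameters and may use randomness and unlimited computation. It accesses $(A,y)$ only by evaluating $\Pi$ at adaptively chosen points. Let $T(\tau,\eta)$ be the least number of evaluations with which some such algorithm achieves $\Pr(\|\hat x-x\|\le\eta)\ge2/3$ for all $A\in\mathcal A$, $x\in\mathcal X_\tau$ and $y=Ax$.

The model includes (5) with any step-sizes and thresholds, its accelerated versions, and Douglas–Rachford splitting. It also allows $\mathcal S$ to be replaced by any denoiser chosen independently of $(A,y)$. It excludes algorithms that read $A$ or were trained for a particular $A$.

Since $Pv=v-\Pi(v)+\Pi(0)$, a product with $P$ costs one call once $\Pi(0)$ is known. The images of $M$ Gaussian vectors span the range of $P$ almost surely. Hence $M+1$ calls determine $\Pi$ completely.

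### C. A Family of Sensing Matrices

The next lemma places a small, badly conditioned system inside a member of $\mathcal A$.

**Lemma 1.** Let $J\in\mathbb R^{r\times D}$ and $G\in\mathbb R^{r\times d}$, with $r,d\le M/2$, satisfy

$$J^\top J=I,\qquad I\preceq JJ^\top+GG^\top\preceq\kappa I,\qquad \|G\|_F^2\le\kappa s.$$

Put $N'=N-D$ and $M'=M-r$. Let $Z$ be the first $d$ rows, and $Y$ the next $M'$ rows, of a Haar orthogonal $N'\times N'$ matrix $H$. Then, with probability at least $0.98$,

$$A=\begin{bmatrix}J&GZ\\0&\sqrt{N'/M'}\,Y\end{bmatrix}\in\mathcal A. \tag{7}$$

*Proof.* We have $d+M'\le3N/4\le N'$, so $Z$ and $Y$ exist. The matrix $AA^\top$ is block diagonal, with blocks $JJ^\top+GG^\top$ and $(N'/M')I$. Since $1\le N'/M'\le2N/M\le\kappa$, its eigenvalues lie in $[1,\kappa]$.

For the RIP we use the standard net argument [18]. Fix a matrix $B$ with $N'$ columns, and put $\nu=\|B\|_F/\sqrt{N'}$ and $\ell=s\log(eN/s)$. For a unit vector $v$, concentration on the sphere gives

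$$\Pr\big(\,\big|\|BHv\|-\nu\big|>t\,\big)\le C\exp(-cN't^2/\|B\|^2).$$

Take a $1/4$-net of each $s$-dimensional coordinate sphere, at most $(9eN/s)^s$ points in total, and let $t=C\|B\|\sqrt{\ell/N'}$. The norm of a quadratic form is at most twice its largest magnitude on such a net. Thus, with probability at least $0.99$,

$$\big|\|BHv\|^2-\nu^2\big|\le4\nu t+2t^2\quad\text{for all } s\text{-sparse unit } v.$$

For $BH=GZ$, both $\nu$ and $t$ are at most $C\sqrt{\kappa\ell/N}\le C\delta/\sqrt{C_0}$. For $BH=\sqrt{N'/M'}\,Y$, we have $\nu=1$ and $t\le C\delta/C_0$. For large $C_0$, every $s$-sparse $v$ therefore satisfies

$$\|GZv\|\le\tfrac\delta4\|v\|,\qquad \big|\tfrac{N'}{M'}\|Yv\|^2-\|v\|^2\big|\le\tfrac\delta2\|v\|^2.$$

Expanding $\|A(u,v)\|^2$ gives $\delta_s\le\delta/4+\delta^2/16+\delta/2\le\delta$. ∎

For data $y=(y_1,0)$, define the *core set*

$$\mathcal L=\{(u,z):Ju+Gz=y_1\}. \tag{8}$$

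To compute $\Pi(u,v)$, rotate $v$ by $H$, project $(u,Zv)$ onto $\mathcal L$, set $Yv$ to zero, and rotate back. Anyone who can project onto $\mathcal L$ can thus draw $H$ and run a projection algorithm, without knowing $G$ or $y_1$.

If $J=I$ and $x=(y_1,0)\in\mathcal X_\tau$, then $y=Ax$. In that case $T(\tau,\eta)$ projections onto $\mathcal L$ recover $y_1$ within $\eta$, with probability at least $0.98\cdot\frac23>0.6$.

Lemma 1 also shows that $\mathcal A$ is nonempty. Considering two opposite coordinate vectors gives $T(\tau,\eta)\ge1$ for $\eta\le1/4$.

## III. A Hard Linear System

Let $W$ be a Haar unitary $n\times n$ matrix and $f\in\mathbb C^n$ a fixed unit vector. For $0<\mu\le10^{-4}$, put

$$\rho=1-\mu,\qquad R=(I-\rho W)^{-1},\qquad p=Rf,\qquad n_0=\lfloor10^{-5}n\rfloor.$$

A *query* is a product with $W$ or $W^*$. We study adaptive randomized query algorithms.

### A. The Residual

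After $t$ queries, $W$ is known on a subspace $U_t$ with image $V_t=WU_t$. Known components of a query can be subtracted, and redundant queries replaced. We may therefore assume that the next query is either $Wq$ for a unit $q\perp U_t$, or $W^*a$ for a unit $a\perp V_t$. Either query reveals a pair with $Wq=a$.

Write $\mathbb E_t$ for expectation given the random seed and the first $t$ answers. Under this conditioning, $W$ restricts to a Haar isometry $U_t^\perp\to V_t^\perp$. This follows by induction from invariance under the unitaries fixing the queried vector; see [14] and [9, Theorem 3.1] for this device. Thus one of $q,a$ is fixed, and the other is uniform on a sphere of complex dimension $n-t$.

Define

$$W_t=WP_{U_t},\qquad R_t=(I-\rho W_t)^{-1},\qquad p_t=R_tf,\qquad r_t=P_{U_t^\perp}p_t,$$

where $P_U$ is the orthogonal projector onto $U$. Multiplying by the inverses of $R_t$ and $R_t^*$ verifies

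$$R_t+R_t^*-I=R_t^*(I-\rho^2P_{U_t})R_t=R_t(I-\rho^2P_{V_t})R_t^*. \tag{9}$$

The same identity holds for $R$, with both projectors equal to $I$.

The matrix $W_t+\omega(W-W_t)$ is a contraction for $|\omega|\le1$, and has the conditional law of $W$ for $|\omega|=1$. The mean value property in $\omega$ gives

$$\mathbb E_tR=R_t. \tag{10}$$

By (9) and (10),

$$(1-\rho^2)\mathbb E_t\|p\|^2=2\operatorname{Re}f^*p_t-1=(1-\rho^2)\|p_t\|^2+\rho^2\|r_t\|^2.$$

So the residual $r_t$ measures the remaining uncertainty exactly:

$$\mathbb E_t\|p-p_t\|^2=\frac{\rho^2}{1-\rho^2}\|r_t\|^2. \tag{11}$$

We next compute the effect of one query. Put $w=\rho P_{U_t^\perp}R_ta$ and $\zeta=q^*w$. The sum $R_ta=a+\rho W_tR_ta$ is orthogonal, whence

$$1-\|w\|^2=(1-\rho^2)\|R_ta\|^2. \tag{12}$$

In particular, $a\mapsto w$ is a contraction and $|\zeta|<1$. Since $W_{t+1}=W_t+aq^*$, the Sherman–Morrison formula gives

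$$p_{t+1}=p_t+\rho\,g\,R_ta,\qquad g=\frac{q^*r_t}{1-\zeta}. \tag{13}$$

The vector $r_{t+1}$ is $r_t+gw$ with its component along $q$ removed. That component is $q^*r_t+g\zeta=g$, so

$$\|r_{t+1}\|^2=\|r_t\|^2+2\operatorname{Re}(g\,r_t^*w)-|g|^2(1-\|w\|^2). \tag{14}$$

**Lemma 2.** For every query algorithm, with probability at least $0.9$,

$$\|r_t\|^2\ge\tfrac23\exp(-2400\mu t)\quad\text{for all }t\le n_0.$$

*Proof.* Let $t<n_0$, so that $n-t\ge n/2$. Choose a unit vector $u\perp U_t$ with $r_t=\|r_t\|u$, and define

$$\xi_t=2\operatorname{Re}\frac{(q^*u)(u^*w)}{1-\zeta}\,\mathbf 1_{\{|\zeta|\le1/2\}},\qquad \chi_t=4|q^*u|^2(1-\|w\|^2).$$

When $|\zeta|\le1/2$, equation (14) gives $\|r_{t+1}\|^2\ge(1+\xi_t-\chi_t)\|r_t\|^2$. The following three estimates hold for both types of query.

1) Both $\zeta$ and $(q^*u)(u^*w)$ are linear, or both conjugate-linear, in the random unit vector, with norm at most one. Their conditional second moments are at most $2/n$. Hence $\Pr(|\zeta|>1/2)\le8/n$ and $\mathbb E_t\xi_t^2\le32/n$. Changing the phase of the random vector multiplies both by the same phase $\omega$. The mean of $\omega/(1-\omega\zeta)$ over the circle is zero, so $\mathbb E_t\xi_t=0$.

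2) We have $\chi_t=4v^*Qv$, where $v$ is the random unit vector and $0\preceq Q\preceq I$ is known at time $t$. In complex dimension $k$,
$$\mathbb E(v^*Qv)^2=\frac{(\operatorname{tr}Q)^2+\operatorname{tr}Q^2}{k(k+1)}.$$
The conditional variance of $\chi_t$ is thus at most $16/(n-t)\le32/n$.

3) Let $\gamma_t=\mathbb E_t\chi_t$ and $\Gamma_t=\|R_tP_{V_t^\perp}\|_F^2$. If $a$ is random, then $\mathbb E_t\|R_ta\|^2=\Gamma_t/(n-t)$. If $q$ is random, then $\mathbb E_t|q^*u|^2=1/(n-t)$ and $\|R_ta\|^2\le\Gamma_t$. In both cases (12) gives $\gamma_t\le16\mu\Gamma_t/n$.

By (9), $\Gamma_t\le\operatorname{tr}(R_t+R_t^*-I)$. By (10), this trace is a nonnegative martingale starting at $n$. It stays below $100n$ with probability at least $0.99$, and then all $\gamma_t\le1600\mu\le0.16$.

The martingale differences $X_t=\xi_t-\chi_t+\gamma_t$ satisfy $\sum_{t<n_0}\mathbb EX_t^2\le128\cdot10^{-5}$. Apply the inequalities of Markov and Kolmogorov, and estimate 1). Outside an event of probability $(2048+2048+8)10^{-5}<0.05$, we have $\sum X_t^2\le1/16$, all partial sums of the $X_t$ lie in $[-1/4,1/4]$, and $|\zeta|\le1/2$ at every step.

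On these events $|X_t-\gamma_t|\le1/2$. Using $r_0=f$ and $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain

$$\log\|r_t\|^2\ge\sum_{j<t}(X_j-2X_j^2-\gamma_j-2\gamma_j^2)\ge-\tfrac38-2400\mu t.\qquad∎$$

### B. Estimating the Solution

**Lemma 3.** Let $L=\lceil1/\mu\rceil$ and $t+L\le n_0$. Any estimate $\hat p$ computed from $t$ queries satisfies, with probability at least $0.9$,

$$\|\hat p-p\|^2\ge c\,\mu^{-1}\exp(-2400\mu t).$$

*Proof.* Spend $L$ more queries to compute

$$h=\sum_{j<L}(\rho W)^j\big(f-(I-\rho W)\hat p\big)=(I-\rho^LW^L)(p-\hat p).$$

Since $\rho^L\le1/2$, we have $\frac12\|p-\hat p\|\le\|h\|\le\frac32\|p-\hat p\|$. The vector $h$ is known at time $t+L$, and the conditional mean minimizes the mean squared error. By (11), almost surely,

$$\frac{\rho^2\|r_{t+L}\|^2}{1-\rho^2}\le\mathbb E_{t+L}\|p-\hat p\|^2\le4\|h\|^2\le9\|p-\hat p\|^2.$$

Apply Lemma 2 to the extended algorithm, noting that $\mu L\le2$. ∎

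### C. Estimating One Number

For nearly sparse signals we need a single coordinate of $p$ to be hard to estimate. Define

$$\phi=2\operatorname{Re}f^*p-1=(1-\rho^2)\|p\|^2.$$

**Lemma 4.** Let $n\ge10^6$ and $\mu=1/n$. Then $\mathbb E\phi^3\le66$. Moreover, there is an absolute $c_1\in(0,1)$ such that every estimate $\hat\phi$ computed from at most $n_0/2$ queries has $\mathbb E(\hat\phi-\phi)^2\ge c_1$.

*Proof.* We use two standard facts [15]. The eigenvectors of $W$ can be taken Haar distributed and independent of its eigenvalues $\omega_j$. The eigenvalues form a determinantal process with kernel $\sum_{j<n}(\omega\overline{\omega'})^j$ relative to normalized arc length. By Hadamard's inequality, their $k$-point intensity is at most $n^k$.

Put $F(\omega)=(1-\rho^2)/(n|1-\rho\omega|^2)$. Then $0\le F\le2$, and the mean of $F$ on the circle is $1/n$. We have $\phi=n\sum_j\pi_jF(\omega_j)$, where $\pi$ is uniform on the simplex and independent of the eigenvalues. Since $\mathbb E\pi_i\pi_j\pi_k\le6/n^3$, grouping equal indices gives

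$$\mathbb E\phi^3\le6\,\mathbb E\Big(\sum_jF(\omega_j)\Big)^3\le6(4+3\cdot2+1)=66.$$

Now pad the algorithm to $t_0=\lfloor n_0/2\rfloor$ queries. Continue it for $t_0\le t<2t_0$ by querying $Wq$, where $q\perp U_t$ is a unit vector with $r_t=\|r_t\|q$. Let $l_t=P_{V_t^\perp}R_t^*f$. By (10) and (13),

$$\mathbb E_{t+1}\phi-\mathbb E_t\phi=2\operatorname{Re}\Delta_t,\qquad \Delta_t=\rho\|r_t\|\frac{l_t^*a}{1-\zeta}.$$

Averaging over the phase of $a$ gives $\mathbb E_t\Delta_t^2=0$. Since $|1-\zeta|\le2$,

$$\mathbb E_t(2\operatorname{Re}\Delta_t)^2=2\,\mathbb E_t|\Delta_t|^2\ge\frac{\rho^2\|r_t\|^2\|l_t\|^2}{2n}.$$

The vector $l_t$ is the residual of the same algorithm, viewed as querying the Haar matrix $W^*$. Applying Lemma 2 twice shows that $\|r_t\|^2$ and $\|l_t\|^2$ are both at least $1/2$ with probability at least $0.8$.

Each of the $t_0$ increments thus has second moment at least $1/(11n)$. The estimate $\hat\phi$ is known at time $t_0$, so orthogonality of martingale increments gives $\mathbb E(\hat\phi-\phi)^2\ge t_0/(11n)\ge c_1$. ∎

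## IV. Convergence Limits of Projection Algorithms

From now on we identify $\mathbb C^n$ with $\mathbb R^{2n}$.

### A. Noiseless Case: Sparse Signals

For $b\in\mathbb C^n$, consider the pairs $(u,z)$ satisfying

$$(I-\rho W)u+(\rho I+W)z=b. \tag{15}$$

The coefficient matrix $B=[\,I-\rho W,\ \rho I+W\,]$ has $BB^*=2(1+\rho^2)I$. A product with $B$ or $B^*$ costs one query, so a projection onto (15) costs two.

On the other hand, multiplying (15) by $R$ gives

$$u+G_0z=Rb,\qquad G_0=R(\rho I+W),\qquad \|G_0\|\le2/\mu. \tag{16}$$

This is a core set with $J=I$ and $y_1=Rb$. The sensing matrix built from (16) measures $Rb$ directly, while a projection reveals no more than two queries do.

*Lower bound.* Let $n=\lfloor K/2\rfloor$ and $T=T(0,\eta)$, with $\eta\le1/4$. We prove $T\ge c\min\{K,\sqrt\kappa\log(1/\eta)\}$. Because $T\ge1$, we may assume $n\ge10^{10}$. Set

$$\mu=\max\{4/\sqrt\kappa,\ 10^6/n\}.$$

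Then $\mu\le10^{-4}$ and $\lceil1/\mu\rceil\le n_0/2$. Also $2n\le M/2$, $\|G_0\|^2\le\kappa/4$ and $\|G_0\|_F^2\le2n\kappa/4\le\kappa s$. So Lemma 1 applies for every unitary $W$.

Section II-C now supplies a *solver of accuracy $\eta$* that uses $2T$ queries. This means that, for every $W$ and $b$ with $\|Rb\|\le1$, it finds $Rb$ within $\eta$ with probability at least $0.6$.

Consider any solver of accuracy $\eta$ that uses $t$ queries. Let $W$ be Haar and $b=\sqrt{\mu/10}\,f$. Since $\mathbb E\|p\|^2=1/(1-\rho^2)\le1/\mu$, we have $\|Rb\|\le1$ with probability at least $0.9$. The solver thus gives $\|\hat p-p\|^2\le10\eta^2/\mu$ with probability at least $0.54$.

By Lemma 3, either $t>n_0/2$ or $10\eta^2\ge c\exp(-2400\mu t)$. Hence there is an absolute $\eta_0>0$ such that

$$t\ge c\min\{K,\sqrt\kappa\log(1/\eta)\}\quad\text{for }\eta\le\eta_0. \tag{17}$$

For $\eta_0<\eta\le1/4$, use iterative refinement. Run the solver independently several times, and choose a point $\bar u$ within $1/4$ of a majority of the outputs. Except with probability exponentially small in the number of runs, $Rb$ is such a point, and then $\|\bar u-Rb\|\le1/2$.

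The new right-hand side $2(b-(I-\rho W)\bar u)$ costs one query and has solution $2(Rb-\bar u)$, of norm at most one. A bounded number of these rounds yields a solver of accuracy $\eta_0$ with $CT$ queries. Applying (17) to it finishes the lower bound.

*Upper bounds.* The call $\Pi(0)$ returns $Px$. Another $2K$ calls give $\Omega P$ for a Gaussian matrix $\Omega\in\mathbb R^{2K\times N}$. Any $2K$ columns of $P$ are independent, so almost surely the same holds for $\Omega P$. The known vector $\Omega Px$ then determines the $K$-sparse $x$. Thus $T(0,\eta)\le2K+1$.

The other upper bound follows the restart principle of [16], [17]. By [5, Theorems 4.25 and 6.13], there are absolute constants $C_1\ge1$ and $C_2$ such that $\delta_{2K}\le1/4$ implies, for all $\theta$ and $x$,

$$\|\theta-x\|\le\frac{C_1}{\sqrt K}\big(\|\theta\|_1-\|x\|_1+2\sigma_K(x)\big)+C_2\|A(\theta-x)\|. \tag{18}$$

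Let $x\in\mathcal X_\tau$, and suppose we hold a point within $\beta\ge8C_1\tau$ of $x$. Define

$$\Phi(\theta)=\tfrac12\|P(\theta-x)\|^2+\lambda\|\theta\|_1,\qquad \lambda=\frac{C_1\beta}{4C_2^2\kappa\sqrt K}.$$

Suppose $\Phi(\theta)\le\Phi(x)+g$, and write $d=\|P(\theta-x)\|$. Then $\|\theta\|_1-\|x\|_1\le(g-d^2/2)/\lambda$ and $\|A(\theta-x)\|\le\sqrt\kappa\,d$. Substituting in (18) and maximizing over $d$ gives

$$\|\theta-x\|\le4C_2^2\kappa g/\beta+3\beta/8. \tag{19}$$

In particular, a minimizer of $\Phi$ lies within $2\beta$ of the point we hold.

The smooth part of $\Phi$ has the $1$-Lipschitz gradient $\theta-\Pi(\theta)$. After $t$ steps from distance at most $2\beta$, FISTA has objective gap at most $2(2\beta)^2/(t+1)^2$ [6, Theorem 4.4]. By (19), $\lceil16C_2\sqrt\kappa\,\rceil$ projections reduce the error bound from $\beta$ to $\beta/2$. Each step is a projection, a soft thresholding and an extrapolation, so this is GAP with momentum and a scheduled threshold.

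Starting from the origin with $\beta=1$ and $\tau=0$, we have proved our first theorem.

**Theorem 1.** *Under (6), for every $0<\eta\le1/4$,*

$$c\min\{K,\sqrt\kappa\log(1/\eta)\}\le T(0,\eta)\le C\min\{K,\sqrt\kappa\log(1/\eta)\}.$$

### B. Noiseless Case: Nearly Sparse Signals

The cap $K$ in Theorem 1 relies on exact sparsity. We now let $0<\tau\le\tau_0:=1/(48C_1)$ and show that a small tail removes it. The idea is to store the number $\phi$ in one large coordinate, and the rest of the linear system in the tail.

*Lower bound.* Put $\Lambda=198/c_1$, and choose $\eta_1\in(0,1)$ with $\eta_1^2+\Lambda^2\eta_1<c_1/2$. For a small absolute constant $c_2$, let

$$n=\big\lfloor c_2\min\{M,\sqrt\kappa,(\tau^2K\kappa)^{1/3}\}\big\rfloor,\qquad \mu=\frac1n,\qquad \gamma=\frac{\min\{1,\tau\sqrt{K/n}\}}{2\sqrt{\Lambda n}}.$$

As before, $T=T(\tau,1/4)\ge1$ allows us to assume $n\ge10^6$.

Fix a unitary $W$ with $\phi\le\Lambda$. Since $R$ is normal, $\|R^*f\|^2=\|p\|^2\le\Lambda n$. Suppose we know numbers $\phi_0$ and $\beta\ge\eta_1$ with $|\phi-\phi_0|\le\beta$. Consider the signal

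$$x=\Big(\frac{\phi-\phi_0}{2\beta},\ \gamma p,\ 0\Big).$$

Its first coordinate has magnitude at most $1/2$. Moreover, $\|\gamma p\|\le1/2$ and $\|\gamma p\|_1\le\sqrt{2n}\,\|\gamma p\|\le\tau\sqrt K$. Thus $x\in\mathcal X_\tau$.

Let $\mathcal L$ consist of the triples $(u_0,u,z)\in\mathbb R\times\mathbb C^n\times\mathbb C^n$ that satisfy (15) with $b=\gamma f$, together with

$$2\beta u_0=(2/\gamma)\operatorname{Re}f^*u-1-\phi_0. \tag{20}$$

Equation (20) has known coefficients, so a projection onto $\mathcal L$ costs at most four queries. Two project the point onto (15), leaving $u_0$ free. Two more project the normal of (20) onto the direction space of that set; the result is nonzero because its first coordinate is. One then moves along this direction until (20) holds.

By (16), $\mathcal L$ is the core set with $J=I$, $(y_1,0)=x$ and

$$Gz=\Big(\frac{\operatorname{Re}f^*G_0z}{\beta\gamma},\ G_0z\Big).$$

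For small $c_2$, the first row of $G$ has squared norm at most

$$\frac{4\|R^*f\|^2}{\beta^2\gamma^2}\le\frac{16\Lambda^2}{\eta_1^2}\max\Big\{n^2,\frac{n^3}{\tau^2K}\Big\}\le\frac\kappa4.$$

Hence $\|G\|^2\le\kappa/4+4n^2\le\kappa/2$ and $\|G\|_F^2\le\kappa/4+8n^3\le\kappa s$. Also $2n+1\le M/2$, so Lemma 1 applies.

With $4T$ queries we therefore obtain the first coordinate of $x$ within $1/4$, and so $\phi$ within $\beta/2$, with probability at least $0.6$. Taking the median of independent runs makes the failure probability exponentially small.

Start with $\phi_0=0$ and $\beta=\Lambda$. Repeat, updating $\phi_0$ and halving $\beta$, until $\beta\le\eta_1$. Clip the result $\hat\phi$ to $[0,\Lambda]$. This uses $CT$ queries, and for every $W$ with $\phi\le\Lambda$ it can be arranged that $|\hat\phi-\phi|\le\eta_1$ with probability at least $1-\eta_1$.

When $\phi>\Lambda$, the squared error is at most $\phi^2\le\phi^3/\Lambda$. For Haar $W$, the moment bound in Lemma 4 gives

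$$\mathbb E(\hat\phi-\phi)^2\le\eta_1^2+\Lambda^2\eta_1+66/\Lambda<c_1.$$

The second part of Lemma 4 now forces $CT>n_0/2$. Hence $T\ge cn$.

*Upper bounds.* Two halving rounds from Section IV-A reach accuracy $1/4$ with $C\sqrt\kappa$ calls. Alternatively, $M+1$ calls determine $\Pi$, after which these rounds are free.

For a third bound we use [7, Theorem 1.2]. Let $B$ have rows of norm at most one. A deterministic algorithm finds a probability vector $\pi$ minimizing $\|B^\top\pi\|$ within additive error $\xi$. It uses $\xi^{-2/3}$ products with $B$ and $B^\top$, up to factors polylogarithmic in the dimensions and $1/\xi$.

Let $e_1,\dots,e_N$ be the coordinate vectors. For each radius $\varrho_j=j\tau_0\sqrt K\le3\sqrt K$, with $j\ge1$, take as rows of $B$ the $2N$ vectors

$$P(\pm\varrho_je_i-x)/(4\sqrt K).$$

Their norms are at most one. Each product costs one call, since $Px$ is known. With $\xi=1/(32C_2\sqrt{K\kappa})$ we obtain $\theta_j$ with $\|\theta_j\|_1\le\varrho_j$. Whenever $\varrho_j\ge\|x\|_1$, it satisfies

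$$\|P(\theta_j-x)\|\le1/(8C_2\sqrt\kappa).$$

One call tests this inequality. Since $\|x\|_1\le2\sqrt K$, some $j$ passes, and the first that does has $\|\theta_j\|_1\le\|x\|_1+\tau_0\sqrt K$. By (18), its error is at most $3C_1\tau_0+1/8<1/4$.

Only a bounded number of radii are tried, so we arrive at the following result.

**Theorem 2.** *Under (6), for every $0<\tau\le\tau_0$,*

$$c\min\{M,\sqrt\kappa,(\tau^2K\kappa)^{1/3}\}\le T(\tau,1/4)\le C\min\{M,\sqrt\kappa,(K\kappa)^{1/3}(\log N)^C\}.$$

### C. Noisy Case

With noise, the affine set itself loses information. Put $\beta=\sqrt{\kappa-2}$ and

$$J=\begin{bmatrix}1\\0\end{bmatrix},\qquad G_+=\begin{bmatrix}\beta&0\\1&-1\end{bmatrix},\qquad G_-=\begin{bmatrix}0&\beta\\-1&1\end{bmatrix}.$$

Both matrices $JJ^\top+G_\pm G_\pm^\top$ equal $I+(\beta,1)^\top(\beta,1)$, whose eigenvalues are $1$ and $\kappa$. Also $\|G_\pm\|_F^2=\kappa$. By Lemma 1, a single $H$ makes both resulting matrices $A_\pm$ members of $\mathcal A$.

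For a noise level $\sigma>0$, let $a=\min\{1,\beta\sigma/2\}$. Take

$$x_\pm=\pm ae_1,\qquad y_\pm=\pm(a,\,2a/\beta,\,0,\dots,0).$$

Then $\|y_\pm-A_\pm x_\pm\|=2a/\beta\le\sigma$. Both core sets equal $\{u+\beta z_1=a,\ u+\beta z_2=-a\}$. The two instances thus have the same map $\Pi$, although their signals are $2a$ apart.

Conversely, learn $\Pi$ with $M+1$ calls, and let $\hat x$ minimize $\|\theta-\Pi(\theta)\|$ over $K$-sparse $\theta$. At the true sparse signal this quantity is at most $\|\epsilon\|$, because $e^{\min}\ge1$. Hence $\|P(\hat x-x)\|\le2\|\epsilon\|$, and (2) gives $\|\hat x-x\|\le3\sqrt\kappa\,\|\epsilon\|$. We summarize both directions.

**Theorem 3.** *Assume (6), and let $\sigma>0$. For every projection algorithm, with any number of calls, there are $A\in\mathcal A$, a $1$-sparse $x\in\mathcal X_0$ and noise $\|\epsilon\|\le\sigma$ such that*

$$\Pr\Big(\|\hat x-x\|\ge\min\big\{1,\tfrac12\sqrt{\kappa-2}\,\sigma\big\}\Big)\ge\tfrac12.$$

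*Some projection algorithm achieves error at most $3\sqrt\kappa\,\|\epsilon\|$ almost surely, for every $A\in\mathcal A$ and $x\in\mathcal X_0$.*

The squared-error floor in [1, Theorem 2] is of order $\|\epsilon\|^2/e^{\min}$, under hypotheses that make $e^{\max}$ close to one. Any extension to $\mathcal A$ must enlarge it by a factor of order $\kappa$.

## V. Relation to AIT and to Earlier Results

### A. AIT on the Same Matrices

The instances above are easy for AIT. We check this with the usual thresholding argument, in the manner of [1], [3] and [5, Chapter 6]. Let $s\ge11K$, $m^*=4K$, $\alpha=1$ and $\theta_0=0$.

For $x\in\mathcal X_\tau$, let $S$ index its $2K$ largest entries, and let $x'$ be its restriction to $S$. Split the remaining entries, in decreasing order of magnitude, into blocks of size $K$. The block norms sum to at most $\sigma_K(x)/\sqrt K\le\tau$. Thus $\|x-x'\|\le\tau$, and $y=Ax'+\epsilon'$ with $\|\epsilon'\|\le\|\epsilon\|+\frac54\tau$. Put

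$$z=w_{t+1}-x'=(I-A^\top A)(\theta_t-x')+A^\top\epsilon'.$$

Let $\mathcal J$ index the $4K+1$ largest entries of $w_{t+1}$, and let $\lambda$ be the threshold. Since $|\mathcal J\setminus S|>2K$, we have $\sqrt{2K}\lambda\le\|z_{\mathcal J\setminus S}\|$. Treating $S$ and its complement separately,

$$\|\theta_{t+1}-x'\|^2\le\big(\|z_S\|+\|z_{\mathcal J\setminus S}\|\big)^2+\|z_{\mathcal J\setminus S}\|^2\le3\|z_{S\cup\mathcal J}\|^2.$$

The set $S\cup\mathcal J\cup\operatorname{supp}\theta_t$ has at most $10K+1\le s$ elements. So (2) gives

$$\|\theta_{t+1}-x'\|\le\sqrt3\big(\delta\|\theta_t-x'\|+\sqrt{1+\delta}\,\|\epsilon'\|\big)\le\tfrac12\|\theta_t-x'\|+2\|\epsilon'\|.$$

Iterating this inequality yields the benchmark we need.

**Theorem 4.** *If $s\ge11K$, $A\in\mathcal A$ and $x\in\mathcal X_\tau$, then AIT with the above parameters satisfies*

$$\|\theta_t-x\|\le2^{-t}+6\tau+4\|\epsilon\|.$$

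### B. Relation to the Results in [4] and [7]–[13]

Tirer and Giryes [4] extend the comparison between projection and gradient steps to general priors. Their rate bound for projection is never worse than their bound for gradient steps of size $1/e^{\max}$. This is consistent with our results, since the RIP allows AIT to take steps of size one. Like [1], [4] analyzes particular iterations. We know of no earlier lower bound that covers all projection algorithms under the RIP.

The closest lower bounds concern matrix-vector products. Braverman et al. [8] proved randomized bounds for linear systems by conditioning a random matrix on the queries, and Section III follows this strategy. Dereziński, Epperly and Meyer [9] obtained the optimal dependence on the condition number and the accuracy, in dimension exceeding the sixth power of the condition number. Shamir [10] gave a short proof for unrestricted dimension; see [11] for further bounds.

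Our reductions need three features together: dimension proportional to the number of queries, a system whose projection can be simulated, and hardness of a single coordinate. This is why we prove Lemmas 2–4 directly. Note also that our difficulty comes from the projection alone. By Theorem 4, a few products with $A$ and $A^\top$ solve the same instances.

The exponent $1/3$ in Theorem 2 corresponds to the exponent $2/3$ for matrix games. Lower bounds for those games are due to Kornowski and Shamir [12] and, for randomized algorithms, to Wu and Fang [13]. They concern arbitrary payoff matrices, without an RIP promise or a projection oracle. The corresponding upper bound in Theorem 2 is an application of the algorithm of Karmarkar, O'Carroll and Sidford [7].

## VI. Convergence Rate Comparison

Under (6), with $s\ge11K$, the worst-case results over $\mathcal A$ are as follows. The symbol $\tilde\Theta$ hides powers of $\log N$.

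| Task | Best projection algorithm | AIT |
|---|---|---|
| Sparse, noiseless, accuracy $\eta\le1/4$ | $\Theta(\min\{K,\sqrt\kappa\log(1/\eta)\})$ calls | $\lceil\log_2(1/\eta)\rceil$ steps |
| Fixed $\tau\in(0,\tau_0]$, noiseless, accuracy $1/4$ | $\tilde\Theta(\min\{M,\sqrt\kappa,(K\kappa)^{1/3}\})$ calls | 3 steps |
| Sparse, amplification of small noise | $\Theta(\sqrt\kappa)$ | at most 4 |

The two ends of the range of $\kappa$ deserve comment.

- **Nearly minimal spectral norm.** With $\kappa=C_0N/M$, sparse recovery takes $\Theta(\min\{K,\sqrt{N/M}\log(1/\eta)\})$ projections. The obstruction is thus already present when $e^{\max}$ is within a constant factor of its least possible value.

- **RIP alone.** Fix $\delta$ and $\tau\in(0,\tau_0]$. Let $K\le(N/\log N)^{1/3}$, $s=11K$ and $M=\lceil\sqrt N\rceil$, and take the largest $\kappa$ in (6). For large $N$, Theorem 2 shows that $\Omega((N/\log N)^{1/3})$ projections are necessary. Conversely, its upper bound uses only full row rank, $\delta_{2K}\le1/4$ and $e^{\max}\le\kappa$. By (3), $O(N^{1/3}(\log N)^C)$ projections therefore suffice for every matrix with the first two properties. The exponent $1/3$ is exact.

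Multiplying $A$ and $y$ on the left by an orthogonal matrix changes neither $\Pi$ nor the RIP. All the lower bounds therefore also hold when $AA^\top$ is diagonal, the case in which a projection is as cheap as a gradient step.

## VII. Conclusion

Within the range (6), we have determined how far GAP can be improved while it sees its data only through the projection. The bounds are tight up to constants for sparse signals and for noise amplification. For nearly sparse signals with a fixed tail allowance, they are tight up to logarithms. In each setting AIT can be better by a polynomial factor, however small the fixed RIP constant is.

These are worst-case statements. They do not conflict with the good behavior of GAP on Gaussian matrices reported in [1], and when $AA^\top$ is a multiple of the identity the two iterations agree up to the step-size. The logarithmic gap in Theorem 2, and its exact dependence on $\tau$, remain open.
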